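# Calibration of Probabilistic Bisection at Every Root Depends on the Arithmetic of the Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

The probabilistic bisection algorithm (PBA) locates a root from noisy responses and reports a posterior distribution along the way. We ask whether this posterior can be trusted when the root is fixed: do its 95% credible intervals contain the root in 95% of the rounds, whatever the root is? The answer depends on the arithmetic of the noise level $p$. For algebraic $p$, it is yes exactly when $p$ avoids an explicit Pisot-type condition on its Galois conjugates. In particular, it is yes for every rational $p$. At the exceptional levels, calibration fails on a dense $G_\delta$ set of roots. The answer is also yes for all real $p$ outside a set of Hausdorff dimension zero. In the positive cases, the queries cross every root with limiting frequency exactly $1/2-p$. The main step is a rigidity theorem for the stationary distributions of the root's posterior rank.

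## 1. Introduction

Binary search returns a certificate together with its estimate, namely an interval that surely contains the target. If each response is wrong with probability $p$, no such certificate exists. The Probabilistic Bisection Algorithm (PBA, Horstein, 1963) replaces the interval by a posterior distribution, queries its median, and updates it by Bayes' rule. The natural substitute for the certificate is a credible interval.

Much of the theory of PBA concerns speed. Burnashev & Zigangirov (1974) proved exponential convergence for a discretized variant, and Waeber et al. (2013) for a uniformly random root. Wang, Cheng & Xu (2026) argue that the relevant case is a fixed root. They obtain an exponential rate there by showing that the queries cross the root linearly often in expectation.

Their work suggests a finer question. **Does PBA behave at every fixed root as its own posterior predicts?** For example, the Bayesian model predicts a crossing in a fraction $1/2-p$ of the rounds, and nominal coverage for every credible interval.

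Earlier work on the uncertainty of PBA either changes the intervals or randomizes the root. Waeber (2013) constructs separate confidence intervals from the posterior density. Rodriguez & Ludkovski (2020) measure the coverage of credible intervals by simulation, for variants of PBA with a random root. The posterior matching theory of Shayevitz & Feder (2011) answers our question for Lebesgue-almost every root, but does not say which roots these are. The usual passage to every root requires Harris recurrence. This fails for PBA, whose trajectory from a fixed root stays in a countable set.

The gap between "almost every" and "every" is real. Without noise, the question asks whether the root is normal in base 2, which is false for $1/3$. With noise, Schalkwijk (1971) found a sequence of levels $p$ at which the medians follow a regular pattern.

We show that **noise removes all exceptional roots, unless the noise level is itself exceptional.** For algebraic $p$ we determine the exceptional levels exactly. They include Schalkwijk's levels and others, but no rational number.

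Section 2 gives this classification and its two main ingredients. Section 3 treats transcendental noise levels, Section 4 works out examples, and Section 5 states what remains open.

## 2. Calibration of PBA

### 2.1. Setup

Fix a root $\theta\in(0,1)$ and a noise level $p\in(0,1/2)$. Logarithms are in base 2, $H$ denotes entropy, and $\mathrm I$ denotes mutual information. Put
$$q=1-p,\qquad A=2p,\qquad B=2q,\qquad \chi=p\log A+q\log B=1-H(p)>0 .$$
The identity $A+B=2$ will be important.

**Probabilistic Bisection Algorithm.** Let $F_0$ be the uniform distribution function on $[0,1]$. In round $n$, the query $X_n$ is the median of $F_{n-1}$. The response $Y_n$ is $\mathbb 1_{X_n\ge\theta}$, flipped independently with probability $p$. If $Y_n=1$, the density is multiplied by $B$ to the left of $X_n$ and by $A$ to the right. If $Y_n=0$, the factors are exchanged. The result is $F_n$.

The *posterior rank* of the root is $a_n=F_n(\theta)$. Let $\xi_n=A$ if the $n$-th response is wrong and $\xi_n=B$ otherwise. The noise variables $\xi_n$ are i.i.d., and
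$$a_n=\begin{cases}\xi_na_{n-1},&a_{n-1}\le 1/2,\\ 1-\xi_n(1-a_{n-1}),&a_{n-1}>1/2.\end{cases}$$
The folded rank $u_n=2\min\{a_n,1-a_n\}\in(0,1]$ is therefore the Markov chain
$$u_n=\min\{\xi_nu_{n-1},\,2-\xi_nu_{n-1}\}.\tag{1}$$
Its transition operator $P$ preserves continuous functions on $[0,1]$. The equal-tailed credible interval $\mathrm{CI}_n(\gamma)$ of level $\gamma$ contains $\theta$ exactly when $u_n\ge1-\gamma$.

**Definition 1.** PBA is *calibrated at $\theta$* if, almost surely, $\frac1n\sum_{i=1}^n\delta_{a_i}$ converges weakly to the uniform distribution.

Calibration says that the interval between any two fixed posterior quantiles covers $\theta$ with its nominal long-run frequency.

### 2.2. An Arithmetic Dichotomy

**Definition 2.** The level $p$ is *resonant* if $2p$ is an algebraic integer and
$$\chi_\sigma:=p\log|\sigma(A)|+q\log|\sigma(B)|<0$$
for every embedding $\sigma:\mathbb Q(p)\to\mathbb C$ other than the identity.

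Thus the product $\xi_1\cdots\xi_n$ grows while all its other conjugates shrink, as the powers of a Pisot number do.

**Theorem 1** (Calibration Dichotomy). *Let $p$ be algebraic.*

1. *If $p$ is not resonant, PBA is calibrated at every $\theta\in(0,1)$. This includes every rational $p$.*
2. *If $p$ is resonant, calibration fails at every $\theta\in\mathbb Q(p)\cap(0,1)$, and also on a dense $G_\delta$ subset of $(0,1)$.*

Let $T_n$ count the rounds $i\le n$ in which $a_i-1/2$ changes sign, that is, in which the query crosses the root.

**Corollary 1.** *Let $p$ be algebraic and not resonant. For every $\theta\in(0,1)$:*

1. *$T_n/n\to 1/2-p$ almost surely.*
2. *Almost surely, every binary string of length $k$ occurs in $Y_1Y_2\cdots$ with frequency $2^{-k}$.*
3. *The coverage errors $e_i=\sup_\gamma|\mathbb P(\theta\in\mathrm{CI}_i(\gamma))-\gamma|$ satisfy*
$$\lim_{k\to\infty}\ \sup_n\ \frac1k\sum_{i=n+1}^{n+k}e_i=0 .$$

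At these noise levels, part 1 sharpens the bound $\mathbb ET_n\ge\eta n$ of Wang et al. (2026, Proposition 2) to an exact almost sure limit. Theorem 1 and Corollary 1 are proved in Subsections A.1 and A.3.

**Key Challenges and Contributions.** We must show that Lebesgue measure is the only stationary distribution of (1) on $(0,1]$. The chain is non-invertible and expands on average, and such chains can have singular stationary distributions (Brofferio et al., 2026; Goverse & Kleptsyn, 2026). The uniqueness criterion of Brofferio et al. requires points to have at most one preimage on average. Here, points of $(A,1)$ have $2q>1$.

Our argument uses the following earlier ideas.

- We read the entropy of an affine walk from its limit in another completion of the field, following Kaimanovich & Vershik (1983) and Brofferio (2006).
- We separate algebraic numbers as in Garsia (1962), and control the images of monotone branches as in Hofbauer (1979).
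- We magnify small differences by a version of the exponential drift of Benoist & Quint (2011).
- Pisot numbers as a source of singularity go back to Erdős (1939). Goverse & Kleptsyn obtain atoms by a recurrence argument close to our resonant case.

The step specific to PBA is a martingale argument, based on $A+B=2$, which shows that any expanding completion retains information about the noise. This makes the classification exact.

### 2.3. Analysis of Stationary Behaviors

Each step of (1) applies one of three affine maps, which we call *letters*:
$$\mathsf A(u)=Au\ \text{ on }(0,1],\qquad \mathsf B(u)=Bu\ \text{ on }(0,1/B],\qquad \mathsf C(u)=2-Bu\ \text{ on }(1/B,1].$$
A wrong response applies $\mathsf A$. A correct response applies $\mathsf B$ or $\mathsf C$, and $\mathsf C$ is a crossing.

For a word $w=w_1\cdots w_m$, let $g_w=w_m\circ\cdots\circ w_1$, viewed as an affine map of $\mathbb R$ with signed slope $\lambda_w$. Then
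$$g_w(x)=\lambda_w(x+Z_w),\qquad Z_w=\sum_{i:\,w_i=\mathsf C}\frac{2}{\lambda_{w_1\cdots w_i}} .\tag{2}$$
Words of length $m$ have at most $2m+2$ different slopes.

Let $I_w$ be the interval of starting points from which the letters of $w$ can be applied in turn. Let $J_w=g_w(I_w)\subseteq(0,1]$. Note that $|I_w|\le1/|\lambda_w|$. Given the starting point, the word and the noise determine each other.

Now let $\nu$ be an ergodic stationary distribution of (1) on $(0,1]$. Let $(u_t,\xi_t,w_t)_{t\in\mathbb Z}$ be the associated ergodic process, with $u_t=w_t(u_{t-1})$. We write $w_{(s,t]}=w_{s+1}\cdots w_t$, and use the same subscript for $g$, $\lambda$, $Z$ and $J$. Put $[x]_s=\lfloor2^sx\rfloor$. We call $\nu$ *spreading* if, for some positive integer $K$,
$$\limsup_{m\to\infty}\frac1m H\big([u_m]_{Km}\mid u_0\big)>0 .\tag{3}$$

**Proposition 1.** *If $p$ is algebraic and not resonant, every ergodic stationary distribution on $(0,1]$ is spreading.*

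**Proposition 2.** *For every $p$, a spreading ergodic stationary distribution on $(0,1]$ is Lebesgue measure.*

**Implications.** At a non-resonant algebraic level, the two propositions leave only one stationary distribution. Long-run averages from a fixed root always have stationary limits, so they must agree with the Bayesian ones.

**Proof Sketch.** For Proposition 1, we sum the series in (2) under a different absolute value and show that its sum depends on the noise. For Proposition 2, spreading supplies pairs of histories that have equal slopes and end very close together. Common further noise magnifies the gap to a prescribed size. The two histories then give nearly the same conditional law for the present state, yet these laws are proportional to translates of each other locally. This forces a density.

**Proof of Proposition 1.**

**Step 1: An expanding absolute value.** We find an absolute value $|\cdot|_*$ on $\mathbb Q(p)$ such that
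$$p\log|A|_*+q\log|B|_*>0 .\tag{4}$$

*Case 1, $A$ is not an algebraic integer.* Some non-archimedean absolute value has $|A|_*>1$. Since $|2|_*\le1$, we have $|B|_*=|A|_*$, and (4) holds.

*Case 2, $A$ is an algebraic integer.* Some $\sigma\ne\mathrm{id}$ has $\chi_\sigma\ge0$. Suppose that $\chi_\sigma=0$, so that $|\sigma A|=|\sigma B|^{-q/p}$. An algebraic integer in $(0,1)$ is irrational, so $q/p$ is an algebraic irrational. The Gelfond–Schneider theorem says that $x^y$ is transcendental when $x\ne0,1$ is algebraic and $y$ is an algebraic irrational. Hence $|\sigma B|=|\sigma A|=1$. Since $\sigma A+\sigma B=2$, this gives $\sigma A=1$, which is impossible. So $|x|_*=|\sigma x|$ satisfies (4).

By (4) and the law of large numbers, $Z_{(0,m]}$ converges almost surely in the completion for $|\cdot|_*$. Its limit satisfies
$$|Z_\infty|_*\le W:=\sum_{i\ge1}2/|\xi_1\cdots\xi_i|_*<\infty .$$

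**Step 2: $Z_\infty$ is not a function of $u_0$.** Suppose that $Z_\infty=-z(u_0)$ almost surely. Choose $R$ with $\mathbb P(W\le R)>0$. Since $W$ is independent of $u_0$, we get $|z(u_0)|_*\le R$ almost surely.

Put $z_n=z(u_n)$. The identity $Z_{(0,m]}=Z_{w_1}+Z_{(1,m]}/\lambda_{w_1}$ and stationarity give
$$z_n=w_n(z_{n-1}),\qquad |z_n|_*\le R,\tag{5}$$
where the letters now act on the completion. Every finite noise string has positive probability. We can therefore fix $u_0\in(0,1]$ so that (5) holds along *all* noise strings.

In Case 1, repeated use of $\mathsf A$ shows that every $z_n$ must vanish. But repeated correct responses eventually apply $\mathsf C$, and $\mathsf C(0)=2$. This is a contradiction.

In Case 2, run the chain from $u_0$ with a different noise law, under which $A$ and $B$ each have probability $1/2$. Let $\epsilon_n$ be the sign of $\lambda_{(0,n]}$, and set
$$M_n=\epsilon_n(1-u_n),\qquad M_n'=\epsilon_n(1-z_n).$$
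For each of the three letters,
$$M_n-M_{n-1}=\epsilon_{n-1}(1-\xi_n)u_{n-1},\qquad M'_n-M'_{n-1}=\epsilon_{n-1}(1-\sigma\xi_n)z_{n-1}.$$
Because $A+B=\sigma A+\sigma B=2$, both sequences are bounded martingales, so they converge. Their increments have moduli $(1-A)u_{n-1}$ and $|1-\sigma A||z_{n-1}|$. Hence $u_n\to0$ and $z_n\to0$.

The bounded martingale $M_n-M_n'=\epsilon_n(z_n-u_n)$ thus tends to zero, and so it vanishes identically. At $n=0$ this gives $z_0=u_0$. After the letter $\mathsf A$ it gives $\sigma(A)u_0=Au_0$, contradicting $\sigma\ne\mathrm{id}$.

**Step 3: Linear entropy growth.** Let $h_m=H(g_{(0,m]}\mid u_0)$. For $k<m$, the Markov property and stationarity give $H(g_{(0,m]}\mid u_0,w_{(0,k]})=h_{m-k}$. Since $g_w$ determines $Z_w$,
$$h_m-h_{m-k}\ge \mathrm I\big(w_{(0,k]};Z_{(0,m]}\mid u_0\big).\tag{6}$$
By Step 2, there is a bounded continuous real function $\psi$ such that $\psi(Z_\infty)$ is not a function of $u_0$. By martingale convergence, some $k$ satisfies
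$$\mathbb E\,\big|\mathbb E[\psi(Z_\infty)\mid u_0,w_{(0,k]}]-\mathbb E[\psi(Z_\infty)\mid u_0]\big|>0 .$$
With $Z_{(0,m]}$ in place of $Z_\infty$, this expression stays bounded away from zero for large $m$. By Pinsker's inequality, so does the right side of (6). Hence $\liminf h_m/m>0$.

**Step 4: Separation.** Choose a positive integer $N$ such that $NA$ is an algebraic integer. For words $w,w'$ of length $m$, the number $N^m(g_w(0)-g_{w'}(0))$ is an algebraic integer whose conjugates have modulus $2^{O(m)}$. If it is nonzero, its norm has modulus at least one. So there is $K$, depending only on $p$, such that
$$g_w(0)=g_{w'}(0)\quad\text{or}\quad|g_w(0)-g_{w'}(0)|\ge2^{-Km}.$$
Thus $u_0$, $\lambda_{(0,m]}$ and $[u_m]_{Km}$ determine $g_{(0,m]}$. It follows that $H([u_m]_{Km}\mid u_0)\ge h_m-\log(2m+2)$, which proves (3). $\square$

**Proof of Proposition 2.**

The conditional law of $u_0$ given $w_{(-T,0]}=w$ is
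$$\pi[w](S)=\frac{\nu(I_w\cap g_w^{-1}S)}{\nu(I_w)} .\tag{7}$$
Let $\pi$ be the conditional law of $u_0$ given $\mathcal P=\sigma(w_t:t\le0)$. By martingale convergence, $\pi[w_{(-T,0]}]\to\pi$ weakly almost surely. Also $\mathbb E\pi=\nu$, and $u_0\in\operatorname{supp}\pi$ almost surely.

**Step 1: Almost surely, $u_0$ is interior to $J:=\bigcap_TJ_{(-T,0]}$.** Since $J_{(-T,0]}\subseteq w_0(J_{(-T,-1]})$, this event implies the corresponding event at time $-1$. By stationarity and ergodicity, it has probability 0 or 1.

Suppose the probability is 0. Then $u_0$ is an endpoint of the $\mathcal P$-measurable interval $J$, so
$$H(w_{(0,n]}\mid\mathcal P)\le1+nH(p).$$
The left side equals $n$ times the entropy rate of the letters, so that rate is at most $H(p)$. As $H(w_{(0,n]}\mid u_0)=nH(p)$, we obtain $\mathrm I(u_0;w_{(0,n]})=o(n)$.

Take $n=\lceil2k/\chi\rceil$. With probability tending to one, $|\lambda_{(0,n]}|\ge2^k$, and then the word leaves at most two values for $[u_0]_k$. Therefore
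$$H([u_0]_k)\le \mathrm I(u_0;w_{(0,n]})+H([u_0]_k\mid w_{(0,n]})=o(k).$$
Since $u_m$ has the same law as $u_0$, this contradicts (3).

**Step 2: Close pairs of histories.** Fix $h>0$ such that $H([u_m]_{Km}\mid u_0)\ge hm$ for infinitely many $m$. From now on we use only such $m$. Fix an integer $L>4K/h$.

Conditioning further on $\lambda_{(0,m]}$ and $[u_m]_{\lceil\sqrt m\rceil}$ costs $O(\sqrt m)$ bits. Apply the chain rule to the next $\lceil Km/L\rceil$ blocks of $L$ binary digits. For large $m$, some $s=s(m)\ge\sqrt m$ satisfies
$$H([u_m]_{s+L}\mid\mathcal G)\ge4,\qquad\mathcal G=\sigma\big(u_0,\lambda_{(0,m]},[u_m]_s\big).$$

Let $v=w_{(0,m]}$, and let $v'$ be a conditionally independent copy of $v$ given $\mathcal G$. Then $(u_0,v')$ has the same law as $(u_0,v)$. Moreover, $g_{v'}=g_v+\Delta$ for a number $\Delta$ with $|\Delta|<2^{-s}$.

Put $i=[g_v(u_0)]_{s+L}$ and $i'=[g_{v'}(u_0)]_{s+L}$. Given $\mathcal G$, each takes at most $2^L$ values. Revealing first whether $|i-i'|\ge2$ gives
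$$4\le H(i\mid\mathcal G,i')\le1+\log3+L\,\mathbb P(|i-i'|\ge2).$$
Consequently,
$$\mathbb P\big(|\Delta|\ge2^{-s-L}\big)\ge1/L .\tag{8}$$

**Step 3: Magnifying the gap.** By Step 1, choose $r>0$ so that $U=(u_0-2r,u_0+2r)$ lies in $J$ with probability at least $1-1/(4L)$. Fix $\delta\in(0,r)$. For large $m$, define
$$\tau=\min\{T\ge1:\ 2^{-s}\xi_0\xi_{-1}\cdots\xi_{-T+1}\ge\delta/2\}.$$
This time is almost surely finite, and $\tau\ge s+\log(\delta/2)\to\infty$. The word $y=w_{(-\tau,0]}$ satisfies $\delta/2\le2^{-s}|\lambda_y|<\delta$.

We now apply Step 2 to the block just before $y$. Put $x=u_{-\tau-m}$ and $v=w_{(-\tau-m,-\tau]}$. The event $\{\tau=T\}$ depends only on the noise in $(-T,0]$. Hence $(x,v)$ has the law of $(u_0,w_{(0,m]})$, and it is independent of $\tau$ and the noise in $(-\tau,0]$.

Using auxiliary randomness, draw $v'$ as in Step 2. Continue from $g_{v'}(x)$ with the same noise in $(-\tau,0]$, and call the resulting word $y'$. Then $(x,v',y')$ has the same law as $(x,v,y)$. Write $w=vy$ and $w'=v'y'$.

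Let $d$ metrize weak convergence. Both $\pi[w]$ and $\pi[y]$ tend to $\pi$ almost surely as $m\to\infty$. Choose $\varepsilon_m\to0$ so slowly that $\mathbb P(d(\pi[w],\pi[y])>\varepsilon_m)\to0$. Let $E_m$ be the event that:

- (a) $|\Delta|\ge2^{-s-L}$;
- (b) $J_w$ and $J_{w'}$ contain the open intervals of radius $2r$ around $g_w(x)=u_0$ and $g_{w'}(x)$, respectively;
- (c) $d(\pi[w'],\pi[y'])\le\varepsilon_m$.

By (8) and the equality in law, $\mathbb P(E_m)\ge1/(2L)-o(1)$.

Work on $E_m$ and put $D=\lambda_y\Delta$, so that $2^{-L-1}\delta\le|D|<\delta$. We have
$$g_y(g_{v'}(x))=u_0+D\in J_w\subseteq J_y .$$
Thus $g_{v'}(x)\in I_y$. Since the noise is the same, $y'=y$ and $g_{w'}=g_w+D$. By (b) and (7), every Borel set $S\subseteq U$ satisfies
$$\nu(I_w)\,\pi[w](S)=\nu(g_w^{-1}S)=\nu(I_{w'})\,\pi[w'](S+D).\tag{9}$$

With probability at least $1/(2L)$, infinitely many $E_m$ occur. Along these $m$, property (c) and $y'=y$ give $\pi[w']\to\pi$. Pass to a subsequence along which $D$ converges and the order of $\nu(I_w)$ and $\nu(I_{w'})$ is fixed. Test (9) against nonnegative continuous functions with compact support in $U$. We obtain a number $D$ with $0<|D|\le\delta$ such that either
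$$\pi(S+D)\ge\pi(S)\ \text{ for all Borel }S\subseteq U,\quad\text{or}\quad\pi(S+D)\le\pi(S)\ \text{ for all such }S.\tag{10}$$

**Step 4: A density.** Apply Step 3 with $\delta=1/j$ for all large $j$. With probability at least $1/(2L)$, its conclusion holds for infinitely many $j$. On this event, (10) holds for arbitrarily small $D\ne0$.

Let $Q$ be a half-open interval of length $|D|$ that meets $(u_0-r,u_0+r)$. The translates $Q+kD$ with $|k|\le r/|D|-1$ are disjoint and lie in $U$. By (10), their masses are monotone in $k$. At least $\lfloor r/|D|\rfloor$ of them therefore have mass at least $\pi(Q)$, which gives $\pi(Q)\le2|D|/r$. Letting $D\to0$ shows that $\pi$ has a density bounded by $2/r$ on $(u_0-r,u_0+r)$.

This interval has positive $\pi$-mass because $u_0\in\operatorname{supp}\pi$. Hence $\nu=\mathbb E\pi$ is not singular. Lebesgue measure is stationary and ergodic (Lemma 1 in Subsection A.1), and distinct ergodic stationary distributions are mutually singular. So $\nu$ is Lebesgue measure. $\square$

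## 3. Extension to Transcendental Noise Levels

Proposition 2 makes no arithmetic assumption, so only Proposition 1 needs a substitute.

**Theorem 2.** *There is a set $\mathcal E\subset(0,1/2)$ of Hausdorff dimension zero such that, for every $p\notin\mathcal E$, PBA is calibrated at every $\theta\in(0,1)$ and the conclusions of Corollary 1 hold.*

One exceptional set works for all roots simultaneously. In the proof (Subsection A.2), we treat $A$ as a complex variable. The values of $Z_w$ after a crossing and after a wrong response differ by a function that behaves like $2/A$ at infinity. Such functions cannot be very small at many real parameters. The resulting dimension count follows Hochman's (2014) treatment of analytic families of self-similar measures.

## 4. Examples

**Rational levels.** Wang et al. (2026) simulate $\theta=1/3$ with $p=0.1,0.2,0.3,0.4$. PBA is calibrated in all four cases. The crossing frequencies are $0.4,0.3,0.2,0.1$, respectively.

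**Schalkwijk's levels.** These are the solutions of $AB^k=1$ for $k\ge2$. Here $B^k=B^{k-1}+\cdots+1$, and all other roots of this equation lie in the open unit disc (Brauer, 1951). Since $\chi=(q-kp)\log B>0$, we get $\chi_\sigma=(q-kp)\log|\sigma B|<0$. So these levels are resonant.

**An explicit failure.** For $k=2$, $B$ is the golden ratio and $p=(3-\sqrt5)/4\approx0.191$. Take $\theta=1/2$. Then $u_n=B^{-j_n}$ for a chain $j_n$ on the nonnegative integers. It moves from $0$ to $2$. From $j\ge1$, it moves to $j-1$ with probability $q$ and to $j+2$ with probability $p$.

This chain is irreducible and has negative drift away from $0$, so it is positive recurrent. Its stationary masses satisfy $2m_0+(3p-1)(1-m_0)=0$ and $m_0=qm_1$. Therefore
$$m_0=\frac{1-3p}{3q}\approx0.176,\qquad m_0+m_1\approx0.393 .$$
The 60% interval covers the root exactly when $j_n\le1$. **Its long-run coverage is about 39.3%.** At every rational $p$, however close, the coverage is exactly 60%.

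**A further resonant level.** Let $B\approx1.7549$ be the real root of $x^3-2x^2+x-1$, so that $p\approx0.1226$. Both $B$ and $A=2-B$ have norm one, and the other two embeddings are complex conjugates. Hence $\chi+2\chi_\sigma=0$, and $p$ is resonant. It lies strictly between Schalkwijk's levels for $k=2$ and $k=3$.

## 5. Conclusion and Further Remarks

For algebraic noise levels, resonance is the only obstruction to calibration at every root. Two questions remain open.

First, we do not know whether any transcendental level is exceptional. Separation assumptions were recently removed from the dimension theory of self-similar measures on the line (Kittle & Kogler, 2026; OpenAI, 2026). That setting has independent letters, whereas ours depend on the state.

Second, Corollary 1 gives $e_n\to0$ outside a set of rounds of density zero. We have proved neither convergence along all rounds nor a rate.

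## References

Benoist, Y. and Quint, J.-F. Mesures stationnaires et fermés invariants des espaces homogènes. *Ann. of Math.*, 174, 2011.

Brauer, A. On algebraic equations with all but one root in the interior of the unit circle. *Math. Nachr.*, 4, 1951.

Breiman, L. The strong law of large numbers for a class of Markov chains. *Ann. Math. Statist.*, 31, 1960.

Brofferio, S. The Poisson boundary of random rational affinities. *Ann. Inst. Fourier*, 56, 2006.

Brofferio, S., Oppelmayer, H., and Szarek, T. Unique ergodicity for random noninvertible maps on an interval. *Ann. Inst. Fourier*, 2026. arXiv:2401.12361.

Burnashev, M. V. and Zigangirov, K. Sh. An interval estimation problem for controlled observations. *Probl. Inf. Transm.*, 10, 1974.

Erdős, P. On a family of symmetric Bernoulli convolutions. *Amer. J. Math.*, 61, 1939.

Garsia, A. M. Arithmetic properties of Bernoulli convolutions. *Trans. Amer. Math. Soc.*, 102, 1962.

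Goverse, V. P. H. and Kleptsyn, V. Atomic physical measures for non-invertible random dynamical systems. arXiv:2607.11421, 2026.

Hochman, M. On self-similar sets with overlaps and inverse theorems for entropy. *Ann. of Math.*, 180, 2014.

Hofbauer, F. On intrinsic ergodicity of piecewise monotonic transformations with positive entropy. *Israel J. Math.*, 34, 1979.

Horstein, M. Sequential transmission using noiseless feedback. *IEEE Trans. Inf. Theory*, 9, 1963.

Kaimanovich, V. A. and Vershik, A. M. Random walks on discrete groups: boundary and entropy. *Ann. Probab.*, 11, 1983.

Kittle, S. and Kogler, C. The exact overlaps conjecture for self-similar measures on the real line. arXiv:2610.10511, 2026.

OpenAI. The entropy-rate dimension formula for self-similar measures on the line. Preprint, 2026.

Rodriguez, S. and Ludkovski, M. Probabilistic bisection with spatial metamodels. *European J. Oper. Res.*, 2020. arXiv:1807.00095.

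Rokhlin, V. A. and Sinai, Ya. G. Construction and properties of invariant measurable partitions. *Dokl. Akad. Nauk SSSR*, 141, 1961.

Schalkwijk, J. P. M. A class of simple and optimal strategies for block coding on the binary symmetric channel with noiseless feedback. *IEEE Trans. Inf. Theory*, 17, 1971.

Shayevitz, O. and Feder, M. Optimal feedback communication via posterior matching. *IEEE Trans. Inf. Theory*, 57, 2011.

Waeber, R. *Probabilistic Bisection Search for Stochastic Root-Finding*. PhD thesis, Cornell University, 2013.

Waeber, R., Frazier, P. I., and Henderson, S. G. Bisection search with noisy responses. *SIAM J. Control Optim.*, 51, 2013.

Wang, G., Cheng, Y., and Xu, H. Probabilistic bisection algorithm provably achieves exponential convergence. *ICML*, 2026.

## A. Missing Proofs

### A.1. Proof of Theorem 1

The proof uses two elementary lemmas, stated at the end of this subsection.

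**Part 1.** Fix $\theta\in(0,1)$. We follow Breiman (1960). For continuous $\psi$, the terms $\psi(u_{i+1})-P\psi(u_i)$ are bounded martingale differences, so their averages tend to zero. Apply this to a countable dense family of $\psi$. Almost surely, every weak limit of $\frac1n\sum_{i\le n}\delta_{u_i}$ on $[0,1]$ is stationary.

By (1), $u_n\ge\min\{\xi_nu_{n-1},A\}$, and hence
$$u_n^{-1}\le\xi_n^{-1}u_{n-1}^{-1}+A^{-1}.\tag{11}$$
By Lemma 2, no limit charges $0$. Propositions 1 and 2 and the ergodic decomposition now show that every limit is Lebesgue measure.

Any limit $\mu$ of the empirical distributions of $a_n$ folds onto Lebesgue measure, so it is absolutely continuous. The transition operator of $a_n$ sends continuous functions to bounded functions that are continuous except at $1/2$. Since $\mu(\{1/2\})=0$, the same martingale argument shows that $\mu$ is stationary. By the ergodicity in Lemma 1, $\mu$ is uniform.

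Finally, a rational number $2p\in(0,1)$ is not an algebraic integer, so rational levels are not resonant.

**Part 2.** Let $\mathcal O$ be the ring of integers of $\mathbb Q(p)$. For $\theta\in\mathbb Q(p)$, choose a positive integer $N$ with $Nu_0\in\mathcal O$. Then $Nu_n\in\mathcal O$ for all $n$, and
$$|\sigma u_n|\le|\sigma\xi_n|\,|\sigma u_{n-1}|+2 .$$
Apply Lemma 2 to each $\sigma\ne\mathrm{id}$. There is $R$, independent of $\theta$, such that almost surely $u_n$ visits
$$S_N=\{x\in N^{-1}\mathcal O\cap(0,1]:\ |\sigma x|\le R\text{ for all }\sigma\ne\mathrm{id}\}$$
with lower frequency at least $3/4$. The set $S_N$ is finite, because only finitely many elements of $\mathcal O$ have all conjugates within a given bound. So calibration fails at $\theta$.

Next choose a continuous $\psi:[0,1]\to[0,1]$ that equals one on $S_1$ and has $\int\psi<1/4$. The functions
$$b_n(\theta)=\frac1n\sum_{i=1}^nP^i\psi\big(2\min\{\theta,1-\theta\}\big)$$
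are continuous. Hence $\{\theta:b_n(\theta)>1/2\text{ infinitely often}\}$ is a $G_\delta$ set. By Fatou's lemma it contains $\mathcal O\cap(0,1)$, which is dense because $\mathbb Z+A\mathbb Z\subseteq\mathcal O$ and $A$ is irrational. Calibration at $\theta$ would give $b_n(\theta)\to\int\psi<1/4$, so it fails throughout this set. $\square$

The first lemma is essentially due to Shayevitz & Feder (2011).

**Lemma 1.** *For every $p$, the uniform distribution is stationary for $a_n$ and for $u_n$. The corresponding stationary processes, with their noise and letters, are factors of an i.i.d. sequence. In particular, they are ergodic.*

*Proof.* Draw $\theta$ uniformly. Then $F_n$ is its conditional distribution function given $Y_1,\dots,Y_n$. Given these responses, $a_n$ is therefore uniform and $Y_{n+1}$ is a fair bit. So the chain is stationary and the $Y_n$ are i.i.d.

In this model $\mathbb E|X_n-\theta|\to0$ (Waeber et al., 2013). Hence $a_0=\theta$ is a measurable function of $Y_1,Y_2,\dots$. By stationarity, $a_n$ is the same function of $Y_{n+1},Y_{n+2},\dots$. Finally, $(a_{n-1},Y_n)$ determines $\xi_n$ and $w_n$. $\square$

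**Lemma 2.** *Let $\eta_n$ be positive i.i.d. variables with finitely many values and $\mathbb E\log\eta_1<0$. Suppose $0\le r_n\le\eta_nr_{n-1}+b$ with $b>0$ and $r_0$ finite. Then the laws of $r_n$ are tight. For each $\varepsilon>0$ there is $R$, independent of $r_0$, such that almost surely $\{n:r_n>R\}$ has upper density at most $\varepsilon$.*

*Proof.* Extend $\eta_n$ to $n\in\mathbb Z$, and put $R_n=b\sum_{k\ge0}\eta_n\cdots\eta_{n-k+1}$. This process is finite, stationary and ergodic. We have $r_n\le R_n+\eta_1\cdots\eta_nr_0$, and the last term tends to zero almost surely. This gives tightness, and the ergodic theorem gives the second claim. $\square$

### A.2. Proof of Theorem 2

It suffices to prove the conclusion of Proposition 1 outside a set of dimension zero. Part 1 of Subsection A.1 and Subsection A.3 use nothing else about $p$.

**Step 1: A normal family.** Replace $(A,B)$ by $(z,2-z)$ in (2), so that $Z_w$ becomes a rational function of $z$. Fix rationals $\alpha\in(0,1)$ and $\beta\in(1,2)$ with $\alpha+\beta<2$, and a positive integer $R$. Let $\mathcal W$ be the set of words $w$, including the empty word, such that
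$$\sum_{i=1}^{|w|}\alpha^{-k_i}\beta^{-(i-k_i)}\le R,\tag{12}$$
where $k_i$ counts the letters $\mathsf A$ among $w_1,\dots,w_i$.

The domain $\Omega=\{|z|>\alpha,\ |2-z|>\beta\}\cup\{\infty\}$ is connected. For $w\in\mathcal W$, we have $|Z_w|\le2R$ on $\Omega$ and $Z_w(\infty)=0$. For $w,w'\in\mathcal W$ of equal length, define
$$\Phi_{w,w'}=Z_{\mathsf Cw}-Z_{\mathsf Aw'}=\frac{2+Z_w(z)}{z-2}-\frac{Z_{w'}(z)}{z}.$$
These functions are holomorphic and uniformly bounded on $\Omega$, so they form a normal family. Each equals $2/z+O(z^{-2})$ at infinity. The same holds for their locally uniform limits, so no limit vanishes identically.

Fix a compact interval $E\subset(\alpha,2-\beta)$ with rational endpoints. Choose an open disc $\Omega'\supset E$ whose closure lies in $\Omega$. By normality and Hurwitz's theorem, there is $k\ge1$ such that each $\Phi$ has at most $k$ zeros in $\Omega'$, counted with multiplicity. Let $Q_\Phi$ be the monic polynomial with these zeros.

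There is $c>0$ such that $|\Phi|\ge c|Q_\Phi|$ on $E$ for all $\Phi$. Otherwise, take a sequence with $\min_E|\Phi/Q_\Phi|\to0$, and a subsequence along which both $\Phi$ and $Q_\Phi$ converge. The quotients converge uniformly on a circle slightly larger than $\partial\Omega'$, and hence inside it. Their limit has a zero in $E$ and is not identically zero. This contradicts Hurwitz's theorem, since the quotients have no zeros in $\Omega'$.

**Step 2: The exceptional set.** By Step 1, the set $\{z\in E:|\Phi(z)|\le2^{-Km}\}$ is covered by $k$ intervals of length $O(2^{-Km/k})$, uniformly in $\Phi$. There are at most $9^m$ pairs $w,w'$ of equal length less than $m$. The points that lie in one of the corresponding sets for infinitely many $m$ therefore have Hausdorff dimension at most $k\log9/K$.

Intersect over $K\in\mathbb N$, and take the union over the countably many $(\alpha,\beta,R,E)$. The result has dimension zero. Let $\mathcal E$ consist of the $p$ for which $2p$ lies in it.

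**Step 3: Spreading.** Let $p\notin\mathcal E$, and let $\nu$ be an ergodic stationary distribution on $(0,1]$. Choose rationals $\alpha<A$ and $\beta<B$ as above with $p\log\alpha+q\log\beta>0$, and choose $E\ni A$.

The sum in (12) depends only on the noise. It converges almost surely along an infinite noise sequence. Choose $R$ so that the infinite sum is at most $R$ with probability at least $3/4$. By Step 2, there is $K$ such that, for all large $m$,
$$|\Phi_{w,w'}(A)|>2^{-Km}\quad\text{for all }w,w'\in\mathcal W\text{ of equal length less than }m.\tag{13}$$

Take an integer $K'\ge K+\log(1/A)$, and put $O_m=(\lambda_{(0,m]},[u_m]_{K'm})$. Fix $0\le t<m$ and condition on $u_0$ and $w_{(0,t]}$. By (2),
$$Z_{(t,m]}=u_m/\lambda_{(t,m]}-u_t,\qquad|\lambda_{(t,m]}|\ge A^m .$$
Thus $O_m$ determines $Z_{(t,m]}$ to within $2^{-Km}$.

If $u_t>1/B$, the next letter is $\mathsf A$ with probability $p$ and $\mathsf C$ with probability $q$. In either case, $w_{(t+1,m]}\in\mathcal W$ with probability at least $3/4$. By (13), such continuations give disjoint sets of values of $O_m$ in the two cases. The two conditional laws of $O_m$ are therefore at total variation distance at least $1/2$. Pinsker's inequality yields
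$$\mathrm I\big(w_{t+1};O_m\mid u_0,w_{(0,t]}\big)\ge c(p)\,\nu((1/B,1]),\qquad c(p)>0 .$$
The right side is positive, since repeated correct responses bring any state into $(1/B,1]$. Summing over $t$ gives $H(O_m\mid u_0)\ge c'm$ for some $c'>0$. The slope accounts for at most $\log(2m+2)$ bits, so (3) holds. $\square$

### A.3. Proof of Corollary 1

**Parts 1 and 2.** Let $\Psi(a_n,\xi_{n+1},\dots,\xi_{n+k})$ be bounded and piecewise continuous in its first argument. Let $\bar\Psi(a_n)$ be its average over the noise. Along each residue class of $n$ modulo $k$, the terms $\Psi-\bar\Psi$ are bounded martingale differences. By calibration, the time average of $\Psi$ tends almost surely to $\int_0^1\bar\Psi$, its expectation under a uniform root.

Crossings and response strings have indicators of this form. Under a uniform root, the responses are independent fair bits, and a crossing has probability $q(1-1/B)=1/2-p$.

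**Part 3.** Let $\psi$ be Lipschitz with $|\psi|\le1$ and $\int\psi=0$. We first show that $\|P^n\psi\|_{L^2[0,1]}\to0$.

A finite-valued factor of an i.i.d. sequence has a trivial remote past (Rokhlin & Sinai, 1961). By Lemma 1 and reverse martingale convergence, the Lebesgue-stationary process satisfies
$$\varepsilon_k:=\mathbb E\,\big|\mathbb E[\psi(u_0)\mid w_t,\ t\le-k]\big|\longrightarrow0 .$$

Run two chains $u_n,u_n'$ with independent noise from one uniform starting point. Then $\|P^n\psi\|_2^2=\mathbb E[\psi(u_n)\psi(u_n')]$. Let $\Lambda_n=\xi_1\cdots\xi_n$ and $\Lambda'_n=\xi'_1\cdots\xi'_n$. For fixed $k$, consider the events
$$G=\{\Lambda_{n-k}\ge n\Lambda_n'\},\qquad G'=\{\Lambda'_{n-k}\ge n\Lambda_n\}.$$
They are disjoint once $nA^k>1$. By the central limit theorem for $\log(\Lambda_n/\Lambda_n')$, their union has probability tending to one.

The word $w_{(0,n-k]}$ locates $u_0$ to within $1/\Lambda_{n-k}$. Given the second noise sequence, $u_n'$ is a $\Lambda_n'$-Lipschitz function of $u_0$. On $G$, it is therefore within $1/n$ of a function of that word and that sequence. These data also determine $G$. Conditioning on them gives
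$$\big|\mathbb E[\psi(u_n)\psi(u'_n)\mathbb 1_G]\big|\le\varepsilon_k+O(1/n).$$
The same bound holds on $G'$. Letting $n\to\infty$ and then $k\to\infty$ proves the claim.

Now fix $\theta$, and take any sequence of integer intervals $V_j\subset\mathbb N$ with $|V_j|\to\infty$. Average the laws of $u_i$ over $i\in V_j$. Every weak limit is stationary, and by (11) and Lemma 2 it does not charge $0$. So these averages converge to Lebesgue measure. Since $|\mathbb E\psi(u_{i+n})|\le\mathbb E|P^n\psi(u_i)|$, for every $n$ we have
$$\limsup_j\frac1{|V_j|}\sum_{i\in V_j}|\mathbb E\psi(u_i)|\le\|P^n\psi\|_{L^1[0,1]} .$$
Hence the left side is zero.

For each $\varepsilon>0$, approximate the indicators of the intervals $[1-\gamma,1]$ from above and below by finitely many Lipschitz functions, each within $\varepsilon$ in integral. After centering these functions, we get $e_i\le\varepsilon+\sum_\ell|\mathbb E\psi_\ell(u_i)|$. The averages of $e_i$ over $V_j$ therefore tend to zero. Since the intervals $V_j$ were arbitrary, part 3 follows. $\square$
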